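# A sharp bound of three solutions for the two-state extended ICA model with a non-i.i.d. latent process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identifiability of the extended independent component analysis (ICA) model of Castella, Rafi, Comon and Pieczynski. The mixture is real, square and noiseless. Given a hidden binary process, the samples are independent and follow one of two fixed source laws. Under the first law, the sources are mutually independent, non-constant, and at most one is Gaussian. Under the second, they are dependent in an arbitrary way. We prove that if the hidden process is not i.i.d., then at most three mixing matrices, up to ordering and scaling, are compatible with the law of the observations. The bound holds for any number $N\ge2$ of sources and requires no density and no moment. An example attains it for every $N$. It follows from a theorem of Darmois–Skitovich type: the ICA laws on a line in the space of measures have at most three different mixing matrices. Further examples show that there may be a continuum of solutions if the hidden process is i.i.d. or has three states.

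**Keywords:** Blind source separation, Dependent sources, Independent component analysis, Identifiability, Probability mixtures

## 1 Introduction

The identifiability of ICA rests on the Darmois–Skitovich theorem: independent sources, at most one of which is Gaussian, determine their mixing matrix up to ordering and scaling [1-3]. Several authors have replaced independence by weaker constraints on the law of the sources [4,5].

Castella, Rafi, Comon and Pieczynski [6] took another route. In their extended ICA model, the sources are independent at some instants and dependent at the others, according to a hidden binary process, which they take to be i.i.d. or Markov. Their method selects a sub-sample and passes it to a classical ICA algorithm. The selection needs a working model of the dependent samples, and they suggest that many other sources could be separated if such a model were supplied. Castella [7] later proposed an unsupervised selection when the dependent samples are concentrated on a specific unknown support.

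We ask how far this approach can go when nothing is known about the dependent samples or the hidden process. The answer has three parts.

- If the hidden binary process is not i.i.d., there are at most **three** possible mixing matrices, however rare the independent samples are.
- Three cannot be lowered to two, even when the law of the independent sources is known.
- No finite bound holds for an i.i.d. hidden process, or for a non-i.i.d. one with three states.

Two earlier results are closest to ours. Gassiat, Cleynen and Robin [8] showed that a nonparametric stationary hidden Markov model, with invertible transition matrix and linearly independent emission laws, is determined by three consecutive samples up to a relabeling of the states. This gives at most two solutions if the true and competing hidden processes are all required to be such chains. Without that requirement, the emission laws need not be determined, although the line through them is.

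Kanamori, Hirose and Yamamoto [9] recover mixture components by looking for independent laws among affine combinations of observable laws, and we use the same idea. In their work, as in [10], the coordinates in which independence holds are given. Here they are the unknown, and they may change from one point of the line to another. Our main task is to bound the number of coordinate systems that occur. We know of no earlier bound of this kind. There is an analogy, not used in the proofs, with the number of completely reducible hypersurfaces in a pencil [11].

Section 2 specifies the model. Section 3 describes pairs of ICA laws with a bounded likelihood ratio, and Section 4 deduces the bound for a line. Section 5 applies it to the extended ICA model and gives the examples. Section 6 concludes.

## 2 Mixture model

### 2.1 Linear mixture and latent variables

Let $N\ge 2$ and $T\ge2$. The observations $\mathbf X=(\mathbf x(1),\dots,\mathbf x(T))$ are given by

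$$\mathbf x(t)=\mathbf A\mathbf s(t),\qquad t=1,\dots,T,\tag{1}$$

where $\mathbf A\in\mathbb R^{N\times N}$ is invertible. A hidden process $\mathbf r=(r(1),\dots,r(T))$ takes values in $\{0,1\}^T$. Following [6, Section 4.1], we assume:

**A1.** Given $\mathbf r$, the vectors $\mathbf s(t)$ are independent and $\mathbf s(t)$ has law $\mathbb P_{r(t)}$. The laws $\mathbb P_0,\mathbb P_1$ do not depend on $t$.

**A2.** Under $\mathbb P_0$, the components are mutually independent and non-constant, and at most one is Gaussian.

**A3.** Under $\mathbb P_1$, the components are not mutually independent.

An invertible matrix $\tilde{\mathbf A}$ is a *solution* if some model satisfying A1–A3, with mixing matrix $\tilde{\mathbf A}$, produces the law of $\mathbf X$. Solutions are counted up to ordering and scaling of the columns.

### 2.2 Notations

An *ICA law* is the law $Q$ of $\mathbf A\mathbf s=\sum_i s_i\mathbf a_i$, where $\mathbf A$ is invertible and $\mathbf s$ is as in A2. Its *frame* $\mathcal F(Q)$ is the set of directions $\mathbb R\mathbf a_i$. The frame is well defined by the following classical result, which needs no moments [2,3].

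**Property 1.** *If $\mathbf s$ is as in A2, $\mathbf G$ is invertible and $\mathbf G\mathbf s$ has mutually independent components, then $\mathbf G$ is the product of a diagonal matrix and a permutation.*

The *line* through two distinct laws $Q,Q'$ is the set of signed measures $(1-\lambda)Q+\lambda Q'$, $\lambda\in\mathbb R$. The two laws are *comparable* if $C^{-1}Q\le Q'\le CQ$ for some constant $C$. To *tilt* $Q$ by $\mathbf z$ is to multiply it by $e^{\mathbf z\cdot\mathbf x}$ and normalize. We write $\Delta_{\mathbf v}f=f(\cdot+\mathbf v)-f$, and $\hat Q$ for the characteristic function of $Q$.

Two distinct probability laws are linearly independent. This gives:

**Property 2.** *If $Y_1\ne Y_2$ and $Z_1\ne Z_2$ are probability laws and $\alpha,\beta\ne0$, then $\alpha Y_1\otimes Z_1-\beta Y_2\otimes Z_2$ has tensor rank two, so it is not a product measure.*

## 3 Comparable ICA laws

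If four laws lie on a line, the two inner ones are comparable. In this section we determine how the frames of comparable ICA laws can differ.

### 3.1 Sums of ridge functions

We combine the usual finite difference argument [2] with a theorem of Whitney [12].

**Property 3.** *For each $n\geq1$ there is a constant $C_n$ such that every continuous $f:\mathbb R\to\mathbb R$ with $\sup_{h,\tau}|\Delta_h^nf(\tau)|\le\delta$ is within uniform distance $C_n\delta$ of a polynomial.*

**Lemma 1.** *Let $H(\mathbf z)=\sum_{k=1}^nf_k(\mathbf d_k\cdot\mathbf z)$, where the $f_k$ are continuous and the $\mathbf d_k$ are non-zero and pairwise non-parallel.*

*(i) If $H$ is bounded, each $f_k$ is a polynomial plus a bounded function.*

*(ii) Suppose that $f_k$ is bounded and that $H(\mathbf z_\nu+\cdot)$ converges pointwise to a constant, for some sequence with $\mathbf d_k\cdot\mathbf z_\nu=0$. Then $f_k$ is constant.*

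*Proof.* Fix $k$. Choose $\mathbf v_1,\dots,\mathbf v_n$ with $\mathbf d_k\cdot\mathbf v_j=1$ for all $j$, and $\mathbf d_j\cdot\mathbf v_j=0$ for $j\ne k$. Then

$$\Delta_{h\mathbf v_1}\cdots\Delta_{h\mathbf v_n}H(\mathbf z)=(\Delta_h^nf_k)(\mathbf d_k\cdot\mathbf z).$$

Property 3 gives (i). For (ii), evaluate at $\mathbf z_\nu+\mathbf z$ and pass to the limit. We get $\Delta_h^nf_k=0$ for all $h$, so $f_k$ is a bounded polynomial. □

### 3.2 Tails of the sources

Let $Q$ and $Q'$ be comparable ICA laws, represented by $\sum_is_i\mathbf a_i$ and $\sum_js'_j\mathbf a'_j$. A source is *shared* if its direction belongs to both frames. Let $W$ be the span of the shared directions.

The unshared $\mathbf a_i$ form a basis of $\mathbb R^N/W$, so the forms $\mathbf z\mapsto\mathbf a_i\cdot\mathbf z$ are coordinates on $W^\perp$. The same holds for the unshared $\mathbf a'_j$.

An unshared source is *sheared* if its vector is parallel modulo $W$ to an unshared vector of the other law. It is *rotated* otherwise. Sheared sources come in pairs, which we index and scale so that $\mathbf a_i-\mathbf a'_i\in W$.

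**Lemma 2.** *Every unshared source has a Laplace transform that is finite on $\mathbb R$.*

*Proof.* We start with a tail inequality, in the spirit of the integrability arguments used to characterize the normal law [13]. Let $\mathbf G=\mathbf A'^{-1}\mathbf A$ and $\mathbf G'=\mathbf G^{-1}$. For $u\in\mathbb R$, put

$$I_i(u)=-\log\mathbb P(|s_i|>u)\in[0,\infty],$$

and define $I'_j$ likewise. These functions are non-decreasing and tend to infinity.

Confine the sources other than $s_i$ to a bounded set of probability at least $1/2$. Then $|s_i|>u$ forces $|(\mathbf G\mathbf s)_j|>|G_{ji}|u-L$ for all $j$, where $L>0$ is a constant. The law of $\mathbf G\mathbf s$ is at most $C$ times that of $\mathbf s'$. After increasing $L$, we obtain

$$I_i(u)\ge\sum_jI'_j(|G_{ji}|u-L)-L.$$

Inserting the symmetric inequality and increasing $L$ again gives

$$I_i(u)\ge\sum_{j,l}I_l(|G'_{lj}G_{ji}|u-L)-L.\tag{2}$$

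Let $s_i$ be unshared and take $j$ with $G_{ji}\ne0$. Since $\mathbf a'_j$ is not parallel to $\mathbf a_i$, we have $G'_{lj}\ne0$ for some $l\ne i$. The sum of the terms with $l\ne i$ in (2) therefore tends to infinity.

Moreover, $\sum_jG'_{ij}G_{ji}=1$. We may thus lower the non-zero numbers $|G'_{ij}G_{ji}|$ to positive numbers $w_1,\dots,w_n$ of sum 1. For $u\ge0$,

$$I_i(u)\ge\sum_{k=1}^nI_i(w_ku-L)+\omega(u),\qquad\omega(u)\to\infty.\tag{3}$$

Choose $u_0>0$ with $\omega\ge1$ on $[u_0,\infty)$, and put $c=1/(nL+(n-1)u_0)$. The inequality $I_i(u)\ge c(u-u_0)$ is trivial for $u\le u_0$, and (3) extends it to all $u$ by steps of length $L$. Thus the Laplace transform of each unshared source, of either law, is finite near zero.

If $s_i$ is sheared, then $n=1$. Indeed, $G'_{ij}=0$ for shared $j$, and $G_{ji}\ne0$ for only one unshared $j$. In this case (3) gives $I_i(u)/u\to\infty$, as required.

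Suppose now that $s_i$ is rotated. The set of $\mathbf z\in W^\perp$ where $\int e^{\mathbf z\cdot\mathbf x}dQ$ is finite is the same for $Q$ and $Q'$. It is a box with non-empty interior in both coordinate systems. If the transform of $s_i$ were infinite somewhere, the closure of this box would have a facet with normal $\mathbf a_i$ modulo $W$. That normal would be parallel to some $\mathbf a'_j$ modulo $W$, a contradiction. □

### 3.3 A normal form

**Lemma 3.** *The sheared sources are bounded. Both laws have the same number $m$ of rotated sources, and $m\neq1$. If $m\ge2$, then after an affine change of coordinates*

$$Q=S\otimes U,\qquad Q'=S'\otimes U'\qquad\text{on }\mathbb R^{N-m}\times\mathbb R^m,$$

*where $U,U'$ carry the rotated sources and $S,S'$ carry the others. The frames of $U,U'$ are given by orthonormal bases $D,D'$ with no common direction, and*

$$\log\int e^{\mathbf z\cdot\mathbf x}dU=\frac{|\mathbf z|^2}{2}+\sum_{\mathbf d\in D}b_{\mathbf d}(\mathbf d\cdot\mathbf z)\tag{4}$$

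*with smooth bounded functions $b_{\mathbf d}$. A formula of the same form holds for $U'$ and $D'$.*

*Proof.* The two laws have equally many shared sources and equally many sheared sources, hence equally many rotated ones. Let $k_i,k'_j$ be the log-Laplace transforms of the unshared sources. By comparability,

$$\sum_{\text{sheared}}(k_i-k'_i)(\mathbf a_i\cdot\mathbf z)+\sum_{\text{rotated}}k_i(\mathbf a_i\cdot\mathbf z)-\sum_{\text{rotated}}k'_j(\mathbf a'_j\cdot\mathbf z)$$

is bounded on $W^\perp$. By Lemma 1, each term is a polynomial plus a bounded function. The polynomials add up to a constant, so in each degree $p\ge1$ their coefficients satisfy

$$\sum_{\text{unshared}}\alpha_i(\mathbf a_i\cdot\mathbf z)^p=\sum_{\text{rotated}}\beta_j(\mathbf a'_j\cdot\mathbf z)^p,\qquad\mathbf z\in W^\perp.\tag{5}$$

For $p\ge3$, differentiate $p-2$ times with respect to the coordinate $\mathbf a'_j\cdot\mathbf z$ of the second system. This shows that $\beta_j(\mathbf a'_j\cdot\mathbf z)^2$ is a diagonal form in the first system. Since $s'_j$ is rotated, $\beta_j=0$. All the $\alpha_i$ then vanish too. Hence every rotated source satisfies

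$$k_i(\tau)=\sigma_i^2\tau^2/2+\mu_i\tau+O(1),$$

and likewise for $k'_j$. The quadratic coefficient is non-negative by convexity. It is non-zero, because a convex function at bounded distance from an affine one is affine, and the source is not constant. In particular, rotated sources are unbounded.

Let $E$ be the span of the unshared $\mathbf a_i$, and let $\pi$ be the projection onto $W$ along $E$. We claim that $\mathbf a'_j\in E$ whenever $s'_j$ is unshared and unbounded.

To see this, take $\mathbf z\in W^\perp$ with $\mathbf z\cdot\mathbf x=s'_j$ under $Q'$, and tilt both laws by $\tau\mathbf z$. The tilted laws satisfy $Q'_\tau\le C^2Q_\tau$. The law of $\pi\mathbf x$ under $Q_\tau$ does not depend on $\tau$, so its laws under $Q'_\tau$ form a tight family. Under $Q'_\tau$, only the law of $s'_j$ changes, and $|s'_j|\to\infty$ in probability as $\tau$ tends to one of $\pm\infty$. Therefore $\pi\mathbf a'_j=0$, which proves the claim.

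An unbounded sheared source $s'_i$ would give $\mathbf a_i-\mathbf a'_i\in E\cap W=\{0\}$, and so would be shared. Thus the sheared sources of $Q'$, and by symmetry those of $Q$, are bounded. Their log-Laplace transforms grow at most linearly and do not contribute to (5) for $p=2$. All rotated vectors lie in $E$, which is a complement of $W$, so (5) becomes

$$\sum_{\text{rotated}}\sigma_i^2\,\mathbf a_i\mathbf a_i^{\mathsf T}=\sum_{\text{rotated}}\sigma_j'^2\,\mathbf a'_j\mathbf a_j'^{\mathsf T}.\tag{6}$$

The rotated vectors of the two laws therefore span the same subspace. The remaining vectors of the two laws span a common complement, by the definition of sheared pairs.

Choose coordinates adapted to this splitting, in which the $\sigma_i\mathbf a_i$ are orthonormal. By (6), so are the $\sigma'_j\mathbf a'_j$. The two bases have no common direction, so $m\ne1$. The log-Laplace transforms of $U$ and $U'$ have the same linear term, since their difference is bounded. A translation removes this term and gives (4). □

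**Remark 1.** If $b_{\mathbf d}$ is constant, the corresponding source is Gaussian. This happens for at most one vector of $D$ and at most one vector of $D'$.

## 4 ICA laws on a line

We now consider four distinct ICA laws

$$Q_k=(1-\lambda_k)Q_0+\lambda_kQ_3,\qquad0=\lambda_0<\lambda_1<\lambda_2<\lambda_3=1,$$

and assume that $\mathcal F(Q_1)\ne\mathcal F(Q_2)$. All four are bounded by a multiple of $Q_1$, and $Q_1,Q_2$ are comparable. We apply Section 3 to this pair and keep the notations $W$ and $m$.

### 4.1 Shears alone are impossible

**Lemma 4.** *We have $m\ne0$.*

*Proof.* Suppose that $m=0$. There is then at least one sheared pair. For $\mathbf z\in W^\perp$, the variable $\mathbf z\cdot\mathbf x$ is bounded under $Q_1$, and hence under every $Q_k$.

Take $\mathbf z\in W^\perp$ with $\mathbf z\cdot\mathbf a\ne0$ for every vector $\mathbf a\notin W$ of the four frames. A sum of independent variables is bounded only if each term is, so all sources with $\mathbf a\notin W$ are bounded.

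Tilt $Q_k$ by $\tau\mathbf z$ and let $\tau\to\pm\infty$. The sources with $\mathbf a\in W$ are unaffected, and each of the others converges to an end of its support. The two limit laws are thus translates of each other. Their characteristic functions are $g_k(\boldsymbol\xi)$ at $-\infty$ and $g_k(\boldsymbol\xi)e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_k}$ at $+\infty$, with

$$\mathbf c_k=\sum_{\mathbf a\notin W}\operatorname{sign}(\mathbf z\cdot\mathbf a)\,\ell_{\mathbf a}\,\mathbf a.$$

Here $\mathbf a$ runs over the vectors of $Q_k$, and $\ell_{\mathbf a}>0$ is the diameter of the support of the corresponding source. In particular,

$$\mathbf c_1-\mathbf c_2=\sum_{\text{sheared}}\operatorname{sign}(\mathbf z\cdot\mathbf a_i)(\ell_i\mathbf a_i-\ell'_i\mathbf a'_i).$$

Each term is non-zero because $\mathbf a_i$ and $\mathbf a'_i$ are not parallel, and the signs can be prescribed freely. We may therefore choose $\mathbf z$ so that

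$$\mathbf c_1\ne\mathbf c_2.\tag{7}$$

Along suitable sequences $\tau\to\pm\infty$, the ratios

$$\frac{\int e^{\tau\mathbf z\cdot\mathbf x+\mathrm i\boldsymbol\xi\cdot\mathbf x}\,dQ_k}{\int e^{\tau\mathbf z\cdot\mathbf x}\,d(Q_0+Q_3)}$$

converge to $\Phi_k^+=\gamma_k^+g_ke^{\mathrm i\boldsymbol\xi\cdot\mathbf c_k}$ and $\Phi_k^-=\gamma_k^-g_k$, where $\gamma_k^\pm\ge0$ and $\gamma_0^\pm+\gamma_3^\pm=1$. By linearity,

$$\Phi_k^\pm=(1-\lambda_k)\Phi_0^\pm+\lambda_k\Phi_3^\pm.\tag{8}$$

Setting $\boldsymbol\xi=0$ shows that $\gamma_1^\pm,\gamma_2^\pm>0$. From now on, $\boldsymbol\xi$ stays in a neighborhood of zero where no $g_k$ vanishes. Exponentials with distinct frequencies are linearly independent there.

*First case: some $\gamma_k^\pm$ vanishes.* By reversing the line or changing the sign of $\mathbf z$, we may assume that $\gamma_0^-=0$. Then (8) gives $g_1=g_2=g_3$. It also shows that $\gamma_2^+e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_2}$ is a combination of $\gamma_1^+e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_1}$ and $\gamma_3^+e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_3}$ with positive weights. Since $\gamma_1^+>0$ and $\gamma_3^+\ge0$, this contradicts (7).

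*Second case: all $\gamma_k^\pm$ are positive.* The function $h_k=\Phi_k^+/\Phi_k^-$ is a positive multiple of $e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_k}$. By (8),

$$h_k-h_l=(\lambda_k-\lambda_l)\,\frac{\Phi_3^+\Phi_0^--\Phi_0^+\Phi_3^-}{\Phi_k^-\Phi_l^-}.$$

Since $h_1\ne h_2$, the four functions are pairwise distinct. Their cross-ratio is constant:

$$(h_0-h_1)(h_2-h_3)=\kappa\,(h_0-h_3)(h_1-h_2),\qquad\kappa=\frac{\lambda_1(1-\lambda_2)}{\lambda_2-\lambda_1}>0.\tag{9}$$

Expanding gives

$$(1+\kappa)(h_0h_2+h_1h_3)=h_0h_3+h_1h_2+\kappa(h_0h_1+h_2h_3).$$

All coefficients are positive, so every frequency on the right equals $\mathbf c_0+\mathbf c_2$ or $\mathbf c_1+\mathbf c_3$. For the term $h_0h_1$, this and (7) give $\mathbf c_0=\mathbf c_3$. For the term $h_0h_3$, we get $\mathbf c_3=\mathbf c_2$ or $\mathbf c_0=\mathbf c_1$.

Reversing the line if necessary, we have $\mathbf c_0=\mathbf c_2=\mathbf c_3$. Then $(h_0-h_3)/(h_2-h_3)$ is constant, and (9) shows that $h_0-h_2$ is a constant multiple of $h_1-h_2$. But $h_0-h_2$ is a non-zero multiple of $e^{\mathrm i\boldsymbol\xi\cdot\mathbf c_2}$. This again contradicts (7). □

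### 4.2 Rotations leave no room for a third frame

We now have $m\ge2$. In the coordinates of Lemma 3, write $Q_k=S_k\otimes U_k$ for $k=1,2$, with orthonormal bases $D_1,D_2$. We also have

$$Q_0=\alpha Q_1-\beta Q_2,\qquad\beta>0,\quad\alpha=1+\beta.$$

Let $U_0=\alpha U_1-\beta U_2$ be the marginal of $Q_0$ on $\mathbb R^m$. For $k=0,1,2$, let $M_k$ be the Laplace transform of $U_k$, and put

$$F_k(\mathbf z)=\log M_k(\mathbf z)-|\mathbf z|^2/2.$$

For $k=1,2$, we have $F_k(\mathbf z)=\sum_{\mathbf d\in D_k}b_{\mathbf d}(\mathbf d\cdot\mathbf z)$, which is bounded. Since $M_0\le\alpha M_1$, the function $F_0$ is bounded above. By Remark 1, we can fix $\mathbf d_1\in D_1$ and $\mathbf d_2\in D_2$ such that $b_{\mathbf d_1}$ and $b_{\mathbf d_2}$ are not constant.

**Lemma 5.** *The law $U_0$ is an ICA law, $S_1=S_2$, and $Q_0=S_1\otimes U_0$.*

*Proof.* There is nothing to prove if $m=N$. Otherwise, write the vectors of $Q_0$ as $(\mathbf e'_i,\mathbf e_i)\in\mathbb R^{N-m}\times\mathbb R^m$.

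If $\mathbf e_i\ne0$, the Laplace transform $\psi_i$ of source $i$ is finite, because $\psi_i(\mathbf e_i\cdot\mathbf z)$ is a factor of $M_0(\mathbf z)$. Bounding the other factors from below by Jensen's inequality gives $\psi_i(\tau)\le e^{C(1+\tau^2)}$ on $\mathbb R$. So $\psi_i$ is entire of order at most two. By Hadamard's factorization theorem, it has a complex zero unless the source is Gaussian.

For $\boldsymbol\xi\in\mathbb R^{N-m}$ and $\mathbf z\in\mathbb C^m$, we have

$$f(\boldsymbol\xi)\prod_{\mathbf e_i\ne0}\psi_i(\mathbf e_i\cdot\mathbf z+\mathrm i\,\mathbf e'_i\cdot\boldsymbol\xi)=\alpha\hat S_1(\boldsymbol\xi)M_1(\mathbf z)-\beta\hat S_2(\boldsymbol\xi)M_2(\mathbf z),\tag{10}$$

where $f$ is the characteristic function contributed by the sources with $\mathbf e_i=0$. Call source $i$ *mixed* if $\mathbf e_i$ and $\mathbf e'_i$ are both non-zero.

Suppose that source $i$ is mixed and that $\psi_i(\tau_0)=0$. For small $\boldsymbol\xi$, (10) makes $M_1$ and $M_2$ proportional on the complex hyperplane $\mathbf e_i\cdot\mathbf z=\tau_0-\mathrm i\,\mathbf e'_i\cdot\boldsymbol\xi$. For real $\mathbf v\perp\mathbf e_i$, the entire function $M_1\partial_{\mathbf v}M_2-M_2\partial_{\mathbf v}M_1$ vanishes on these hyperplanes. Their offsets fill a segment, so it vanishes identically.

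It follows that $F_2-F_1=g(\mathbf e_i\cdot\mathbf z)$ on $\mathbb R^m$ for some continuous $g$. Apply Lemma 1(ii), with $\mathbf z_\nu=0$, to the zero function $F_2-F_1-g(\mathbf e_i\cdot\mathbf z)$, grouping parallel terms. We find that $b_{\mathbf d}$ is constant whenever $\mathbf d$ is not parallel to $\mathbf e_i$. This fails for $\mathbf d_1$ or $\mathbf d_2$.

A mixed source must therefore be Gaussian, and so it is the only mixed one. If its variance is $\sigma^2$, the left side of (10) has the form

$$\tilde f(\boldsymbol\xi)\,u(\mathbf z)\exp\big(\mathrm i\sigma^2(\mathbf e'_i\cdot\boldsymbol\xi)(\mathbf e_i\cdot\mathbf z)\big),$$

where $\tilde f\ne0$ near zero and $u>0$ on $\mathbb R^m$. Three distinct small values of $\mathbf e'_i\cdot\boldsymbol\xi$ give three linearly independent functions of $\mathbf z$. They cannot all lie in the span of $M_1$ and $M_2$.

No source is mixed, so $Q_0=S_0\otimes U_0$ and $U_0$ is an ICA law. Finally,

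$$\alpha(S_0-S_1)\otimes U_1=\beta(S_0-S_2)\otimes U_2.$$

Since $U_1\ne U_2$, this forces $S_0=S_1=S_2$. □

The law $U_0$ is not yet known to be comparable with $U_1$, so Lemma 3 does not apply to it. It has the same normal form nonetheless.

**Lemma 6.** *The frame of $U_0$ is given by an orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$, and $F_0(\mathbf z)=\sum_ib_i(\mathbf e_i\cdot\mathbf z)$. The functions $b_i$ and $b_{\mathbf d}$ are bounded and have bounded derivatives.*

*Proof.* Let $L=\sup F_0$. By convexity of $\log M_0$,

$$L\ge F_0(\mathbf z+\mathbf v)\ge F_0(\mathbf z)+\nabla F_0(\mathbf z)\cdot\mathbf v-|\mathbf v|^2/2.$$

Taking $\mathbf v=\nabla F_0(\mathbf z)$ gives

$$|\nabla F_0|^2\le2(L-F_0).\tag{11}$$

In particular, $\sqrt{L+1-F_0}$ is Lipschitz.

We claim that $F_0$ is bounded on $\Pi=\mathbf d_1^\perp\cup\mathbf d_2^\perp$. Otherwise $F_0(\mathbf z_\nu)\to-\infty$ along a sequence in one hyperplane $\mathbf d_k^\perp$. By the Lipschitz property, $F_0(\mathbf z_\nu+\mathbf v)\to-\infty$ for every $\mathbf v$. Since

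$$e^{F_0-F_1}=\alpha-\beta e^{F_2-F_1},$$

the functions $(F_2-F_1)(\mathbf z_\nu+\cdot)$ converge pointwise to $\log(\alpha/\beta)$. Lemma 1(ii) then makes $b_{\mathbf d_k}$ constant, a contradiction. This proves the claim, and by (11), $\nabla F_0$ is bounded on $\Pi$ as well.

Write $\log M_0(\mathbf z)=\sum_{i=1}^mk_i(\mathbf e_i\cdot\mathbf z)$, and let $(\mathbf e_i^*)$ be the basis dual to $(\mathbf e_i)$. The bound on the gradient reads

$$\frac{dk_i}{d\tau}(\mathbf e_i\cdot\mathbf z)=\mathbf e_i^*\cdot\mathbf z+O(1),\qquad\mathbf z\in\Pi.\tag{12}$$

As $\Pi$ spans $\mathbb R^m$, it contains a line $\Lambda_i$ through the origin on which $\mathbf e_i\cdot\mathbf z$ takes all real values. Along $\Lambda_i$, (12) gives $dk_i/d\tau=c_i\tau+O(1)$ for some constant $c_i$. The linear form $(\mathbf e_i^*-c_i\mathbf e_i)\cdot\mathbf z$ is then bounded on $\Pi$, so $\mathbf e_i^*=c_i\mathbf e_i$. The $\mathbf e_i$ are thus orthogonal, and we normalize them.

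With $b_i(\tau)=k_i(\tau)-\tau^2/2$, we have $F_0(\mathbf z)=\sum_ib_i(\mathbf e_i\cdot\mathbf z)$ and $b_i(\tau)=F_0(\tau\mathbf e_i)\le L$. Consequently,

$$b_i(\mathbf e_i\cdot\mathbf z)\ge F_0(\mathbf z)-(m-1)L.$$

Taking $\mathbf z\in\Lambda_i$ shows that $b_i$ is bounded below. The argument for (11), applied in one dimension, bounds the derivatives of the $b_i$ and $b_{\mathbf d}$. □

**Lemma 7.** *We have $\mathcal F(Q_0)=\mathcal F(Q_1)$ or $\mathcal F(Q_0)=\mathcal F(Q_2)$.*

*Proof.* Suppose that some $\mathbf e_i$ is parallel to no vector of $D_1\cup D_2$. Put $J_k=\partial_{\mathbf e_i}F_k$. With primes denoting derivatives,

$$J_0=b_i'(\mathbf e_i\cdot\mathbf z),\qquad J_k=\sum_{\mathbf d\in D_k}(\mathbf d\cdot\mathbf e_i)\,b'_{\mathbf d}(\mathbf d\cdot\mathbf z)\quad(k=1,2).$$

Differentiating $\alpha e^{F_1}=e^{F_0}+\beta e^{F_2}$ shows that $J_1$ lies between $J_0$ and $J_2$ at every point. Hence

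$$J_1^2\le J_0J_1+J_1J_2-J_0J_2.\tag{13}$$

We average (13) at $\mathbf z=R\mathbf Z$, where $\mathbf Z$ is a standard Gaussian vector and $R\to\infty$. If $\mathbf u,\mathbf v$ are not parallel, the pair $(\mathbf u\cdot\mathbf Z,\mathbf v\cdot\mathbf Z)$ has a Gaussian density $p$. For smooth bounded $b,\tilde b$ with bounded derivatives, two integrations by parts give

$$\mathbb E\{b'(R\mathbf u\cdot\mathbf Z)\,\tilde b'(R\mathbf v\cdot\mathbf Z)\}=R^{-2}\iint b(Rx)\,\tilde b(Ry)\,\partial_x\partial_yp\,dx\,dy=O(R^{-2}).$$

This applies to every term on the right of (13) and to every cross term on the left. Therefore

$$\sum_{\mathbf d\in D_1}(\mathbf d\cdot\mathbf e_i)^2\,\mathbb E\{b'_{\mathbf d}(R\mathbf d\cdot\mathbf Z)^2\}=O(R^{-2}).$$

At least two vectors $\mathbf d\in D_1$ satisfy $\mathbf d\cdot\mathbf e_i\ne0$. By Remark 1, $b_{\mathbf d}$ is non-constant for one of them. Its derivative stays away from zero on some interval, so its term is at least $c/R$ for some $c>0$. This is a contradiction.

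Every $\mathbf e_i$ is thus parallel to a vector of $D_1$ or of $D_2$. Let $V_1$ and $V_2$ be the spans of the $\mathbf e_i$ of each kind, and suppose that both are non-zero. They are orthogonal complements, and $V_k$ is spanned by part of the orthonormal basis $D_k$. So both $D_1$ and $D_2$ split along $V_1\oplus V_2$, and

$$U_k=Y_k\otimes Z_k\quad\text{on }V_1\times V_2,\qquad k=0,1,2.$$

Since $D_1$ and $D_2$ have no common direction, Property 1 gives $Y_1\ne Y_2$ and $Z_1\ne Z_2$. The identity $U_0=\alpha U_1-\beta U_2$ now contradicts Property 2. Hence $U_0$ has the frame of $U_1$ or of $U_2$, and Lemma 5 completes the proof. □

### 4.3 The bound for a line

**Theorem 1.** *On any line in the space of signed measures on $\mathbb R^N$, the ICA laws have at most three distinct frames.*

*Proof.* Otherwise, take four ICA laws with pairwise distinct frames and label them $Q_0,\dots,Q_3$ in their order on the line. They satisfy the assumptions of this section, and Lemma 7 gives a contradiction. □

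## 5 Solutions of the extended ICA model

### 5.1 Non-i.i.d. latent process

**Theorem 2.** *Assume (1) and A1–A3. If $r(1),\dots,r(T)$ are not i.i.d., there are at most three solutions.*

*Proof.* Let $R_0\ne R_1$ be the images of $\mathbb P_0,\mathbb P_1$ under $\mathbf A$. Consider, for all $t$, the conditional laws of $\mathbf x(t)$ given an event of positive probability determined by the other samples. These laws depend only on the law of $\mathbf X$. By A1, each is a convex combination of $R_0$ and $R_1$.

If they all equaled one law $\eta R_0+(1-\eta)R_1$, the samples would be i.i.d. with that law. The $2^T$ products $R_{r_1}\otimes\dots\otimes R_{r_T}$ are linearly independent, so $\mathbf r$ would be i.i.d. as well. Two of the conditional laws are therefore distinct, and they determine a line.

In any other model for $\mathbf X$, the same two laws are combinations of its state laws $\tilde R_0,\tilde R_1$. So $\tilde R_0$ lies on this line. It is an ICA law whose frame is given by the columns of $\tilde{\mathbf A}$, and Theorem 1 applies. □

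**Remark 2.** Any temporal dependence or any variation of $\mathbb P(r(t)=0)$ is enough. For instance, the theorem covers two recordings with different unknown proportions of dependent samples.

### 5.2 An example with three solutions

A second solution is already present in Example 2 of [6]. There the dependent samples have independent Gaussian and Laplace components along the bisectors, so the two states can be exchanged. To obtain a third solution, we use the product sources of [6, Section 3.1]. Recall that a binary phase shift keying (BPSK) variable is uniform on $\{-1,1\}$.

**Proposition 1.** *For every $N\ge2$ and every non-i.i.d. law of $\mathbf r$, there is a model satisfying A1–A3 with bounded sources and exactly three solutions. After scaling, all three have the same law $\mathbb P_0$.*

*Proof.* Let $N=2$. Let $n$ be uniform on $[-1,1]$ and let $a,\epsilon$ be BPSK, all three independent. Put

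$$\mathbf A_c=\begin{pmatrix}1&c\\0&1\end{pmatrix},\qquad c\in\{-1,0,1\}.$$

The law $Q_\pm$ of $(n\pm\epsilon,\epsilon)$ is an ICA law with matrix $\mathbf A_{\pm1}$ and sources $(n,\epsilon)$. The midpoint

$$Q_*=\tfrac12(Q_++Q_-)$$

is the law of $(n+a\epsilon,\epsilon)$. Since $n$, $a\epsilon$ and $\epsilon$ are independent, $Q_*$ is an ICA law with matrix $\mathbf A_0$. Its first source is uniform on $[-2,2]$. In all three cases, one source is uniform and the other is BPSK.

Using fresh variables $n(t),a(t),\epsilon(t)$ at each instant, independent of $\mathbf r$, define

$$\mathbf x(t)=\begin{cases}(n(t)+a(t)\epsilon(t),\ \epsilon(t))^{\mathsf T}&\text{if }r(t)=0,\\ (n(t)+\epsilon(t),\ \epsilon(t))^{\mathsf T}&\text{if }r(t)=1.\end{cases}$$

Table 1 lists three models for these observations. Each satisfies A1 and A2 by construction. Each satisfies A3 by Property 1, because its two state laws have different frames. Theorem 2 excludes a fourth solution. For $N>2$, append $N-2$ independent BPSK sources. □

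**Table 1 Three models for the same observations**

| Mixing matrix | Law of $\mathbf x(t)$ in state 0 | Law of $\mathbf x(t)$ in state 1 | The state is 0 when |
|---|---|---|---|
| $\mathbf A_0$ | $Q_*$ | $Q_+$ | $r(t)=0$ |
| $\mathbf A_1$ | $Q_+$ | $Q_*$ | $r(t)=1$ |
| $\mathbf A_{-1}$ | $Q_-$ | $Q_+$ | $r(t)=0$ and $a(t)=-1$ |

The example shows that Theorem 1 is sharp as well.

### 5.3 I.i.d. latent process

The next proposition applies to the uniform sources used in the i.i.d. experiments of [6]. It shows that some information beyond A1–A3, such as the working model used there, is necessary.

**Proposition 2.** *Assume (1) and A1–A3, with $\mathbf r$ i.i.d. and $\mathbb P(r(t)=0)>0$. Suppose that $\mathbb P_0$ has a density bounded away from zero on some ball. Then every invertible matrix is a solution.*

*Proof.* Fix an invertible $\tilde{\mathbf A}$. The vectors $\tilde{\mathbf A}^{-1}\mathbf x(t)$ are i.i.d., and their law $P$ dominates a positive multiple of Lebesgue measure on some ball. Let $\tilde{\mathbb P}_0$ be uniform on a cube inside this ball, with edges parallel to the axes. Take the cube so small that each of its marginals differs from the corresponding marginal of $P$. For small $\eta>0$,

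$$\tilde{\mathbb P}_1=\frac{P-\eta\tilde{\mathbb P}_0}{1-\eta}$$

is a probability law. An i.i.d. latent process with parameter $\eta$ then reproduces the observations.

It remains to check A3. If $P$ is not a product of its marginals, neither is $\tilde{\mathbb P}_1$ for small $\eta$, since product laws form a closed set. If $P$ is such a product, apply Property 2 to the first coordinate and the block of the remaining ones. □

### 5.4 Latent process with three states

We finally let $r(t)$ take values in $\{0,1,2\}$, with A2 in state 0 and A3 in the other two states.

**Proposition 3.** *For $N=2$, there is a stationary observation process for which every rotation matrix is a solution of the three-state model. This process is not i.i.d. and admits no two-state model.*

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. For $w\in\mathbb C$ with $|w|\le1$, put

$$q_w(\mathbf x)=\frac{\varphi(\mathbf x)}4\left(1+|\mathbf x|^2+\frac{|\mathbf x|^4-\operatorname{Re}\big(\bar w(x_1+\mathrm ix_2)^4\big)}8\right).$$

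Then $q_1=(1+x_1^2)(1+x_2^2)\varphi/4$ is the density of an ICA law, and $q_{e^{4\mathrm i\theta}}$ is its rotation by $\theta$. The map $w\mapsto q_w$ is affine and injective. In particular, every $q_w$ is a probability density.

Let $\zeta=e^{2\pi\mathrm i/3}$. Let $\rho(t)$ be a stationary Markov chain on $\{0,1,2\}$ whose transition matrix is invertible and has positive entries. Given $\rho$, draw the $\mathbf x(t)$ independently with densities $q_{\zeta^{\rho(t)}/2}$. These three densities are linearly independent, so the law of $(\mathbf x(1),\mathbf x(2))$ has tensor rank three. An i.i.d. process gives rank one, and a two-state model gives rank at most two.

Fix $\theta$. The triangle with vertices $w_j=e^{4\mathrm i\theta}\zeta^j$ contains the disc of radius $1/2$. Given $\rho$, draw the $r(t)$ independently, using the barycentric coordinates of $\zeta^{\rho(t)}/2$ as probabilities. Then draw the $\mathbf x(t)$ independently with densities $q_{w_{r(t)}}$. The observations have the same law as before.

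The frames in states $0,1,2$ are the axes rotated by $\theta$, $\theta+\pi/6$ and $\theta+\pi/3$. If the mixing matrix is the rotation by $\theta$, state 0 satisfies A2. The other two states satisfy A3 by Property 1. □

## 6 Conclusion

We have determined the largest possible ambiguity of the square, noiseless, two-state extended ICA model when the dependent law is arbitrary. If the latent process is not i.i.d., the law of the observations leaves at most three mixing matrices, and no method can always reduce this list further. With an i.i.d. latent process, or with a third state, the list can be infinite.

These results concern the exact law of the observations. We have not given an algorithm or a finite-sample guarantee. It would be useful to estimate the candidates from data, and to describe all the lines on which three frames occur.
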